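# AVERAGED LABEL COMPARISONS FOR NON-MONOTONE k-SUBMODULAR MAXIMIZATION OVER MATROIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a matroid constraint, the label given to an element must be compared with an unknown optimal label. A recent analysis solves this comparison in the worst case and obtains coefficients $a_{r,k}$ for orthant-submodular, $r$-wise monotone objectives. We give a short proof of a stronger guarantee. The comparison is averaged over a fractional forecast of the optimum, and projected gradient ascent removes the forecast error. One elementary lemma and one derivative yield the coefficient $1/(1+\sqrt{r/2})$, up to any loss $\tau>0$, for all $k\ge r\ge2$. This coefficient exceeds every $a_{r,k}$. For $k$-submodular objectives it equals $1/2$, which is optimal for $k=2$ and as $k\to\infty$.

## 1 INTRODUCTION

Assigning examples to experts, or sensor types to sites (Ohsaka and Yoshida, 2015), involves choosing elements and then labeling them. A poor label can lower the objective. Orthant submodularity and $r$-wise monotonicity model this situation, and the case $r=2$ is $k$-submodularity (Ward and Živný, 2016).

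The main theorem of Anonymous (2026, Theorem 2.2) gives matroid coefficients $a_{r,k}$ for all $k\ge r\ge2$, ranging from about $0.4218$ to $0.4366$ at $r=2$. Its proof classifies a family of local games. It then implements continuous greedy with preprocessing, a discretized clock and concentration bounds.

We prove the larger coefficient $\beta_r=1/(1+\sqrt{r/2})$ without these steps, by one argument for all $r$ and $k$. The only results we import are rounding in a matroid polytope and Euclidean projection onto one.

**Related work.** Ward and Živný (2016) obtain $\beta_r$ without constraints when $k=r$, and show that $1/2$ is optimal with polynomially many queries at $k=r=2$. Iwata et al. (2016) rule out $k$-submodular coefficients above $(k+1)/(2k)$. The coefficient $1/2$ is known for a cardinality or knapsack constraint (Chen et al., 2026a) and, up to $\tau$, for a fixed number of knapsacks (Chen et al., 2026b). For matroids, Wang et al. (2026) reach $0.48$ with a nested-chain potential and a time-allocation certificate. They leave open the gap to $1/2$, and we know of no earlier result closing it.

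Table 1: Matroid guarantees, up to accuracy loss.

| Work | Objective | Coefficient |
|---|---|---|
| Chen et al. (2026a) | nonnegative, $r=2$ | $\sqrt2-1$ |
| Anonymous (2026) | real-valued, $k\ge r\ge2$ | $a_{r,k}$ |
| Aggarwal (2026) | nonnegative, $r=2$ | $0.4456$ ($k=2$), $0.4541$ ($k\ge3$) |
| Wang et al. (2026) | nonnegative, $r=2$ | $0.48$ |
| Theorem 2.1 | real-valued, $k\ge r\ge2$ | $\beta_r>a_{r,k}$, with $\beta_2=1/2$ |

Our proof combines two earlier methods. The closest is that of Aggarwal (2026), which for $r=2$ already has an objective-independent action, the cone of rows we call flat, label certificates averaged under the current point, and gradient ascent on the remainder. That work follows the linearization framework of Pedramfar and Aggarwal (2024); see also Soma (2019) and Chen et al. (2027). The varying-weight potential comes from Anonymous (2026), building on the extension and comparison trajectory of Zhou et al. (2025). Our additions are the averaged bound for general $r$ (Lemma 3.1) and the explicit path that matches it (Section 3.2).

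**Technical overview.** Treat a fractional point $p$ as a forecast of the optimum $o$. An elementwise loss that has mean zero when $o$ is drawn from $p$ is linear in $o-p$, so gradient ascent makes it small on average. It therefore suffices to pay the mean loss. For an element of forecast mass $y$, our bound on this mean is proportional to $2y-y^2$. Moving each element at a speed determined by its own $y$ pays that amount while using mass at most $y$.

## 2 Setting and main results

Fix a matroid of rank $\rho$ on an $n$-element set $V$. A labeling $s\in\{0,\dots,k\}^V$ is *feasible* if its support $\{e:s_e\ne0\}$ is independent. When $s_e=0$, let $\Delta_{e,j}f(s)$ be the change in $f$ caused by giving $e$ the label $j\in[k]$.

The function $f$ is *orthant submodular* (OSM) if these marginals never increase when further elements are labeled. It is *$r$-wise monotone* if every row $(\Delta_{e,j}f(s))_{j\in[k]}$ lies in

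$$\mathcal C_r^k=\{g\in\mathbb R^k:\text{any } r \text{ entries of } g \text{ have nonnegative sum}\}.$$

We assume both properties. The function may be negative and may be queried at any labeling. Put $F=f-f(\mathbf 0)$, and let $M$ be the maximum of $F$ over feasible labelings. Throughout,

$$c=\sqrt{r/2},\qquad \beta=\beta_r=\frac1{1+c}.$$

**Theorem 2.1** (Uniform guarantee). *For every $k\ge r\ge2$ and $0<\tau<1$, Algorithm 1 returns a feasible $Y$ with*

$$\mathbb EF(Y)\ge(\beta_r-\tau)M.$$

*Every execution makes $O(r^2n^2k^2\rho/\tau^2)$ value queries. Its independence queries, arithmetic operations and fair random bits are bounded by a polynomial in $n$, $k$ and $1/\tau$.*

Anonymous (2026, (13) and (15)) defines its coefficients through the envelopes

$$K_{r,d}(\lambda)=\inf_{\substack{g\in\mathcal C_r^d\\ \max_i g_i=1}}\ \max_q\ \min_{\substack{a\in\mathcal C_r^d,\ a\le g\\ j\in[d]}}\big\{q\cdot((1-\lambda)g+\lambda a)-\lambda a_j\big\},\tag{1}$$

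where $q$ ranges over distributions on $[d]$. The number $a_{r,k}$ is the $\alpha$ for which $K_{r,d}>0$ on $[0,\alpha]$ and $\int_0^\alpha d\lambda/K_{r,d}(\lambda)=1$. Here $d=r+1$ if $k>r\ge3$, and $d=k$ otherwise.

**Corollary 2.2** (Envelope guarantees). *For all $k\ge r\ge2$ we have $a_{r,k}<\beta_r$. Hence a finite randomized algorithm attains $\mathbb EF(Y)\ge(a_{r,k}-\tau)M$, even with $\tau=0$.*

The other guarantees in that theorem follow too. The baseline $a_{r,r}$ is attained for all $k\ge r$, we have $\beta_r>1/(1+\sqrt r)$, and $\beta_2$ exceeds each decimal stated there. That theorem also evaluates and orders the numbers $a_{r,k}$ themselves. We do not repeat those calculations, since $\beta_r$ replaces all of these numbers. The separate theorem on $p$-systems is outside our scope.

A separate result of Anonymous (2026, Theorem 6.2) attains the baseline with $O(nk\rho)$ value queries for fixed $r$ and $\tau$. Appendix A recovers this count for $\beta_r-\tau$. The main proof does not use it.

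**Fractional rows.** For a row $v\in\mathbb R^k_{\ge0}$, call $|v|=\sum_jv_j$ its *mass*. A *fractional labeling* $x$ has one row $x_e$ of mass at most one for each element. We identify label $j$ with the unit row $\mathbf e_j$, and put $\mathbf e_0=0$.

Let $X\sim x$ label the elements independently, with $\Pr(X_e=j)=x_{ej}$ for $j\in[k]$. The polynomial $\mathcal F(x)=\mathbb EF(X)$ has derivatives

$$\partial_{ej}\mathcal F(x)=\mathbb E\,\Delta_{e,j}F(X_{-e}),$$

where $X_{-e}$ leaves $e$ unlabeled. Thus every gradient row lies in $\mathcal C_r^k$.

If $x\le z$ are fractional labelings, their samples can be coupled so that the second extends the first. OSM, followed by integration along the segment from $x$ to $z$, gives

$$\nabla\mathcal F(z)\le\nabla\mathcal F(x),\qquad \mathcal F(z)-\mathcal F(x)\le\langle\nabla\mathcal F(x),z-x\rangle.\tag{2}$$

Call a row $\nu\ge0$ *flat* if no entry exceeds $|\nu|/r$. Nonnegative combinations of flat rows are flat. Moreover,

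$$\nu\cdot a\ge0\qquad(\nu\text{ flat},\ a\in\mathcal C_r^k),\tag{3}$$

because at fixed mass the product is least when $\nu$ puts $|\nu|/r$ on each of the $r$ smallest entries of $a$.

## 3 Averaged comparisons and linearization

### 3.1 The local average

**Lemma 3.1** (Flat covers). *Let $p$ be a row of mass $y\le1$. There are flat rows $\nu^0,\dots,\nu^k$, each of mass at most $ry$, such that $\nu^j\ge p-\mathbf e_j$ and*

$$\bar\nu:=(1-y)\nu^0+\sum_{j=1}^kp_j\nu^j\quad\text{satisfies}\quad|\bar\nu|\le\frac r2\,(2y-y^2).$$

*Proof.* Let $v^j$ be $p$ with entry $j$ set to zero, and let $v^0=p$. If $v^j$ is flat, take $\nu^j=v^j$. Otherwise raise its entries in index order, never above their maximum, until the mass is $r\max_iv^j_i$. This is possible because $k\ge r$. In both cases $\nu^j$ is flat, dominates $p-\mathbf e_j$, and has

$$|\nu^j|=\max\{|v^j|,\ r\max_iv_i^j\}\le r|v^j|\le ry.$$

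We claim that $\sum_{j\ge1}p_j|\nu^j|\le ry^2/2$. Say $p_1$ is a largest entry. If $p_1\le y/2$, then every $|\nu^j|\le ry/2$ and the claim follows. Otherwise $|\nu^1|\le r(y-p_1)$ and every other $|\nu^j|\le rp_1$, so the sum is at most $2rp_1(y-p_1)\le ry^2/2$. Adding $(1-y)|\nu^0|\le ry(1-y)$ finishes the proof. □

### 3.2 An explicit path

Fix a fractional labeling $p$ whose row masses are all below one. The following construction is made separately in each row, and we omit the index $e$.

Put $y=|p|$ and $D=2y-y^2$. By Lemma 3.1, $\bar\nu=c^2Dq$ for a row $q$ of mass at most one, with $q=0$ if $y=0$. For $0\le u\le1$ define

$$N(u)=\frac{1-y}{\sqrt{1-Du^2}},\qquad P(u)=uN(u).$$

Since $1-D=(1-y)^2$, the function $N$ rises from $1-y$ to $1$, and $P$ rises from $0$ to $1$. Differentiation gives

$$P'=(1-y)(1-Du^2)^{-3/2},\qquad N'=DuP'.\tag{4}$$

The path is

$$x(u)=\beta\big[(1-P)\,p+c(1-N)\,q\big].\tag{5}$$

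It satisfies $x(1)=0$, and $x(0)=\beta(p+cyq)$ has mass at most $y$. Write $\Psi(p)$ for the fractional labeling with rows $x_e(0)$. It does not depend on $F$.

All rows share the weight $\lambda(u)=u/(u+c)$, which rises from $0$ to $\beta$. With $g(u)=\nabla\mathcal F(x(u))$, define the ascent direction

$$w_{ej}(p)=\int_0^1P_e'(u)\;g_e(u)\cdot\big[\mathbf e_j+\lambda(u)(\nu_e^j-\nu_e^0)\big]\,du.\tag{6}$$

### 3.3 The linear comparison

**Proposition 3.2** (Linearization). *For every labeling $o$,*

$$\beta F(o)\le\mathcal F(\Psi(p))+\beta\,\langle w(p),o-p\rangle.\tag{7}$$

*Proof.* In each row put $z=x+\beta(P+cN)\,o$. By (5), this row has mass at most $\beta(1+c)=1$. Hence $x(u)\le z(u)$ are fractional labelings, and $z(1)=o$. The potential

$$\Phi=(1-\lambda)\mathcal F(x)+\lambda\mathcal F(z)$$

therefore has $\Phi(0)=\mathcal F(\Psi(p))$ and $\Phi(1)=\beta F(o)$.

Consider a row in which $o=\mathbf e_\ell$, where $0\le\ell\le k$. Equations (4) and (5) give

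$$x'=-\beta P'\Big(p+\frac uc\,\bar\nu\Big).$$

The row $\mu=\beta P'\big(\nu^\ell+\frac uc\bar\nu\big)$ is flat, and

$$z'+\mu=\beta P'(\nu^\ell-p+\mathbf e_\ell)+\beta cN'\mathbf e_\ell\ \ge0.$$

Applying (3) and then (2) in every row, we obtain

$$\langle\nabla\mathcal F(z),z'\rangle\le\langle\nabla\mathcal F(z),z'+\mu\rangle\le\langle g,z'+\mu\rangle.$$

Since $\lambda'\ge0$, the second part of (2) now yields

$$\Phi'\le\big\langle g,\ (1-\lambda)x'+\lambda(z'+\mu)+\lambda'(z-x)\big\rangle=\big\langle g,\ x'+[\lambda(z-x)]'+\lambda\mu\big\rangle.$$

In each row $\lambda(z-x)=\beta Po$, because $P+cN=(u+c)N$. Also $(1-\lambda)u/c=\lambda$. Consequently

$$\begin{aligned}x'+[\lambda(z-x)]'+\lambda\mu&=\beta P'\big[o-p+\lambda(\nu^\ell-\bar\nu)\big]\\&=\beta P'\sum_{j=1}^k(o_j-p_j)\big[\mathbf e_j+\lambda(\nu^j-\nu^0)\big].\end{aligned}$$

Pair this with $g$, sum over the rows and integrate over $[0,1]$. By (6), the result is $\beta\langle w(p),o-p\rangle$. □

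The proof explains the choice of path. A weight common to all rows calls for $P=uN$, and cancelling the mean cover $\bar\nu$ calls for $N'=DuP'$. The solution with $N(1)=1$ has $N(0)=\sqrt{1-D}$. The bound in Lemma 3.1 makes this exactly $1-y$, which keeps the output within mass $y$.

## 4 One bound for all label envelopes

*Proof of Corollary 2.2.* Fix $d\ge r$ and $0\le\lambda<1$, and put $t=(1-\lambda)/(1+(r-1)\lambda)$. In (1) take

$$g=(1,t,\dots,t),\qquad a=(-(r-1)t,t,\dots,t),\qquad j=2,$$

a test pair also used by Anonymous (2026). Both rows lie in $\mathcal C_r^d$, and $a\le g$. Every entry of $(1-\lambda)g+\lambda a$ equals $t$, so $K_{r,d}(\lambda)\le(1-\lambda)t$.

Substituting $\lambda=u/(u+c)$ gives

$$\int_0^\beta\frac{1+(r-1)\lambda}{(1-\lambda)^2}\,d\lambda=\int_0^1\frac{1+2cu}{u+c}\,du\ \ge\ \frac12\Big(\frac1c+2-\frac1{1+c}\Big)>1.$$

The middle step is the trapezoid bound for the concave integrand $2c-(r-1)/(u+c)$. Hence the integral of $1/K_{r,d}$ reaches one before $\beta$, that is, $a_{r,k}<\beta$. Apply Theorem 2.1 with accuracy at most $\beta-a_{r,k}$. □

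## 5 Finite algorithm and oracle counts

Let $\mathcal P$ be the set of fractional labelings whose row masses form a point of the matroid's independence polytope. Then $\Psi(p)\in\mathcal P$ whenever $p\in\mathcal P$ has all row masses below one. We use two standard tools.

**Projection.** The set $\mathcal P$ is the independence polytope of the matroid with $k$ parallel copies of each element. Euclidean projection onto a positive multiple of such a polytope takes polynomially many arithmetic operations and independence queries. This follows from the decomposition algorithm of Groenevelt (1991) and submodular minimization (Schrijver, 2000).

**Rounding.** Given a point $y$ of a matroid's independence polytope, extended pipage rounding returns a random independent set in polynomial time, without value queries. For every submodular set function, its expected value is at least that of the set containing each $e$ independently with probability $y_e$ (Călinescu et al., 2011; Vondrák, 2013). Signs are irrelevant, as one may add a constant.

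To round $x\in\mathcal P$, follow Zhou et al. (2025). First draw a label for each $e$ independently from $x_e/|x_e|$, arbitrarily if $x_e=0$. With these labels fixed, OSM makes $F$ a submodular function of the support. Rounding the row masses then gives a feasible labeling of expected value at least $\mathcal F(x)$.

**Sampling the direction.** Delete loops. If no labeled singleton has $F>0$, then $M=0$ by OSM and we return $\mathbf 0$. Otherwise scale $F$ so that the best singleton has value one. Then $M\ge1$, and all marginals lie in $[-(r-1),1]$.

Each $P_e'$ is a probability density on $[0,1]$, so (6) is an expectation. To estimate row $e$, draw $\xi$ uniformly from $[0,1]$ and put

$$u=P_e^{-1}(\xi)=\xi\big/\sqrt{(1-y_e)^2+D_e\xi^2}.$$

Given $u$, draw $X\sim x(u)$ and an independent coin $Z\in\{0,1\}$ of mean $\lambda(u)$. Query the row $G=(\Delta_{e,j}F(X_{-e}))_j$ and set

$$\widehat w_{ej}=G_j+Z\,G\cdot(\nu_e^j-\nu_e^0).\tag{8}$$

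This estimate is unbiased and costs $k+1$ value queries per element. By (3), $0\le G\cdot\nu_e^j\le|\nu_e^j|\le r$ for $0\le j\le k$. Hence $|\widehat w_{ej}|\le2r$.

**Algorithm 1** Gradient ascent on the forecast

1. Set $\epsilon=\tau/(6r\rho)$, $\eta=\tau/(6r^2nk)$, $T=\lceil9r^2nk\rho/\tau^2\rceil$ and $p^1=0$.
2. For $t=1,\dots,T$, draw $\widehat w^t$ at $p^t$ by (8), and let $p^{t+1}$ be the projection of $p^t+\eta\widehat w^t$ onto $(1-\epsilon)\mathcal P$.
3. Round $\Psi(p^t)$ for a uniform $t\in[T]$. Return the better of the result and $\mathbf 0$.

*Proof of Theorem 2.1.* We use the usual regret calculation (Zinkevich, 2003). Let $o$ be optimal and $v=(1-\epsilon)o$. Projection does not increase the distance to $v$, so

$$\|p^{t+1}-v\|^2\le\|p^t-v\|^2-2\eta\langle\widehat w^t,v-p^t\rangle+4\eta^2r^2nk.$$

Sum over $t$, using $\|v\|^2\le\rho$ and $\langle\widehat w^t,o-v\rangle\le2r\rho\epsilon$:

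$$\frac1T\sum_{t=1}^T\langle\widehat w^t,o-p^t\rangle\le\frac\rho{2\eta T}+2\eta r^2nk+2r\rho\epsilon\le\tau.$$

Since $\mathbb E[\widehat w^t\mid p^t]=w(p^t)$, rounding and Proposition 3.2 give

$$\mathbb EF(Y)\ge\frac1T\sum_t\mathbb E\mathcal F(\Psi(p^t))\ge\beta M-\beta\tau\ge(\beta-\tau/2)M.$$

The algorithm makes $O(Tnk)$ value queries.

It remains to use finitely many random bits. Each random outcome is decided by comparing a uniform variable $\zeta$ with thresholds $h(\xi)\in[0,1]$. Each threshold is constant or monotone in $\xi$, because the entries of $x(u)$ are nonincreasing in $u$ and $\lambda(u)$ increases.

Truncate all uniform variables to $b$ bits, and write $\xi_b$ for the truncation of $\xi$. A comparison changes only if

$$|\zeta-h(\xi)|\le2^{-b}+|h(\xi)-h(\xi_b)|.$$

By monotonicity the last term has mean at most $2^{-b}$, so this event has probability at most $2^{2-b}$. Let $Q$ be a polynomial bound on the number of comparisons, and take $b=\lceil\log_2(8Q/\tau)\rceil$. The exact and truncated runs then agree with probability at least $1-\tau/2$. Their values lie in $[0,M]$, so truncation costs at most $\tau M/2$. Each comparison involves a bounded number of square roots and can be decided exactly by squaring. □

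## 6 Conclusion

Averaging over a forecast replaces the worst-case label games by the bound in Lemma 3.1. An explicit path turns that bound into a linear comparison, and gradient ascent turns the comparison into an algorithm. The resulting coefficient $1/(1+\sqrt{r/2})$ exceeds all the envelope coefficients and is optimal at $k=r=2$. We do not determine the optimal coefficient for other fixed pairs $(r,k)$.

## A Fewer value queries at fixed accuracy

This optional appendix counts value queries only, and treats random draws and convex subproblems as exact. It does not match the independence-query and storage bounds of Anonymous (2026, Theorem 6.2), or that theorem's dependence on $r$ and $\tau$.

**Proposition A.1.** *For fixed $r$ and $\tau$, the coefficient $\beta_r-\tau$ is attainable with $O(nk\rho)$ value queries on every execution.*

Put $\delta=\tau/3$. We first make the remaining marginals small, adapting Kulik et al. (2026) and Anonymous (2026, Lemma C.1). We then use mirror ascent with a square-root regularizer, as in Audibert et al. (2014).

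### A.1 A greedy prefix

Every marginal row has a nonnegative maximum, so some optimum $o$ is supported on a base. Let $\Gamma$ be the value obtained by repeatedly inserting the best feasible labeled element until a base is reached. Then $\Gamma\le M\le(r+1)\Gamma$.

To see this, exchange the greedy elements into $o$ one at a time. At a step of gain $m$, the displaced element was available to greedy, so its deletion costs at most $m$. The insertion costs at most $(r-1)m$. Summing gives $M-\Gamma\le r\Gamma$.

For a feasible labeling $A$, put $m_e=\max_j\Delta_{e,j}F(A)$. Let $B$ be a base of maximum $m$-weight in the matroid contracted by the support of $A$, and let $U$ be its weight. Start from $A=\mathbf 0$. While $U>r(r+1)\Gamma/\delta$, choose $e\in B$ uniformly, sort its marginal row as $g_1\ge g_2\ge\cdots$, and label it as follows.

- If $g_2+\dots+g_r\le cg_1$, use label 1.
- Otherwise use a uniform label $j\le r$ with $g_j>0$.

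The gain is nonnegative and has mean $h_e\ge m_e/r$. For any $a\in\mathcal C_r^k$ with $a\le g$, the chosen entry of $a$ has mean at least $-ch_e$. Indeed, in the first case $a_1\ge-(g_2+\dots+g_r)$. In the second, the unused labels $j\le r$ have $a_j\le0$, so the used ones have nonnegative sum.

Maintain a labeled base $o_A$ extending $A$, initially $o$, and let $O$ be its support outside $A$. The sets $B$ and $O$ are bases of the contraction. Hence there is a bijection $\pi:B\to O$, fixing common elements, such that each $O-\pi(e)+e$ is a base (Brualdi, 1969). Update $o_A$ by deleting $\pi(e)$ and inserting $e$ with its new label.

By OSM, the $|B|$ possible deletion losses sum to at most $F(o_A)-F(A)\le M$. The mean gain of the step is $h\ge U/(r|B|)\ge M/(\delta|B|)$. Thus $F(o_A)$ falls by at most $(c+\delta)h$ in expectation. At termination, $\mathbb EF(o_A)\ge M-(c+\delta)\mathbb EF(A)$. Since $1-\beta=c\beta$ and $F(A)\le M$,

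$$\mathbb E\big[F(A)+\beta(F(o_A)-F(A))\big]\ge(\beta-\delta)M,\qquad U\le r(r+1)M/\delta.\tag{9}$$

Both greedy procedures take at most $\rho$ steps and $O(nk\rho)$ value queries.

### A.2 Sparse ascent

*Proof of Proposition A.1.* Work with $F(A+\cdot)-F(A)$ on the contracted matroid. Delete loops, and delete elements with $m_e=0$, whose marginals all vanish. Index coordinates by $i=(e,j)$ and put $m_i=m_e$. Then $m_i\le U$, and $\sum_im_ip_i\le U$ on $\mathcal P$.

In (8), replace each product $G\cdot\nu$ with $\nu\ne0$ by $|\nu|G_J$, where $J\sim\nu/|\nu|$. This gives an unbiased estimate of $w_i$ from four queries, of magnitude at most $2r^2m_i$. With probability $\sqrt{p_i}$, let $\widetilde w_i$ be this estimate divided by $\sqrt{p_i}$. Otherwise set $\widetilde w_i=0$ and make no query.

The convex function $\psi(p)=-2\sum_im_i\sqrt{p_i}$ has Bregman divergence

$$\mathcal B(v,p)=\sum_im_i(\sqrt{v_i}-\sqrt{p_i})^2/\sqrt{p_i}.$$

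Start at the minimizer $p^1$ of $\psi$ on $(1-\epsilon)\mathcal P$. Move from $p$ to the maximizer $p^+$ of $\eta\langle\widetilde w,\cdot\rangle-\mathcal B(\cdot,p)$ on that set, where $\eta\le1/(4r^2)$. All iterates are positive, because $\psi$ has infinite slope at zero.

Let $o$ now denote a residual optimum, and put $v=(1-\epsilon)o$. First-order optimality of $p^+$ gives

$$\eta\langle\widetilde w,v-p\rangle\le\mathcal B(v,p)-\mathcal B(v,p^+)+\big[\eta\langle\widetilde w,p^+-p\rangle-\mathcal B(p^+,p)\big].$$

Write $s=\sqrt{p_i}$, $b=\sqrt{p_i^+}-s$ and $\theta=\eta\widetilde w_is/m_i$, so that $|\theta|\le2r^2\eta\le1/2$. Coordinate $i$ contributes

$$\frac{m_i}s\big[2\theta sb-(1-\theta)b^2\big]\le2m_is\theta^2$$

to the bracket. Since $\theta\ne0$ with probability at most $s$, the bracket has mean at most $8r^4\eta^2U$. Optimality of $p^1$ and Cauchy–Schwarz give $\mathcal B(v,p^1)\le-\psi(p^1)\le2U\sqrt{nk}$. Summing over $T$ steps and using $|w_i|\le2rm_i$,

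$$\frac1T\sum_t\mathbb E\langle w(p^t),o-p^t\rangle\le U\Big(\frac{2\sqrt{nk}}{\eta T}+8r^4\eta+2r\epsilon\Big).$$

By (9), this is at most $\delta M$ for suitable constants $\eta,\epsilon$ and $T=O(\sqrt{nk})$. Round $\Psi(p^t)$ at a uniform $t$, add $A$, and keep the better of the result and $\mathbf 0$. Proposition 3.2 and (9) give expected value at least $(\beta-2\delta)M$.

Each step makes at most $4\sum_i\sqrt{p_i}\le4\sqrt{nk\rho}$ queries in expectation, for a total of $O(nk\sqrt\rho)$. Stop and return $\mathbf 0$ if the ascent exceeds $1/\delta$ times this bound. By Markov's inequality this costs at most $\delta M$, leaving $(\beta-\tau)M$. □
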